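# A short proof of quantum top-$k$ singular vector extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellante, Luongo, and Zanero showed how a quantum computer can output the singular values of a matrix above a threshold, together with classical descriptions of their singular vectors. This paper gives a simpler proof, with the same accuracy and within the same run-time. The algorithm searches for a singular value, strikes it off, and searches again. Each search leaves a copy of a singular vector, and two kinds of measurement on such copies reveal its entries. The proof quotes only singular value estimation, amplitude amplification, and the Chernoff bound. We also make explicit the separation of singular values that the original proof uses, and show that it cannot be dropped.

**Keywords:** quantum algorithms, singular value decomposition, amplitude amplification, tomography

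## 1 Introduction

Quantum algorithms for linear algebra, starting with that of Harrow, Hassidim, and Lloyd [2], usually return a quantum state. Principal component analysis and related methods need classical output, namely the leading singular values and vectors of a data matrix. The main theorem of Bellante, Luongo, and Zanero [1, Theorem 12] provides it.

Their proof makes the top $k$ singular values almost equally likely to be observed. It amplifies the values above the threshold, rotates an ancilla by the inverse of each estimate, and wraps all this in a second amplitude amplification. It then approximates the result by a uniform superposition, applies a coupon collector bound, and calls a tomography theorem. Consistent phase estimation [3] makes the estimates agree between runs.

We observe that the probabilities need not be equalized. If each value is struck off once found, as in the usual search for all marked items [4], the large values cannot crowd out the small ones. One such sweep gives one copy of every wanted vector. This removes the rotation, the nested amplification, the uniformity approximation, the coupon collector, and consistent phase estimation. Since the vectors are real, the tomography also takes only a few lines, which we obtain by specializing the schemes of [5, 6].

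Section 2 fixes the notation and states the three quoted results. Section 3 contains the algorithms and the whole proof, and Section 4 concludes. The appendices treat the need for separation and related work.

## 2 Quantum preliminaries and notation

### 2.1 Notation

Let $\mathbf A=\sum_{i=1}^r\sigma_i\mathbf u_i\mathbf v_i^T\in\mathbb R^{n\times m}$ be a singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r>0$. The *factor scores* are $\lambda_i=\sigma_i^2$, and the *factor score ratios* are $\lambda^{(i)}=\sigma_i^2/\|\mathbf A\|_F^2$. Singular vectors are defined up to sign, and errors on them are measured for the better sign.

Fix a threshold $\theta>0$ exceeded by exactly $k\ge1$ singular values, and put
$$p=\sum_{i\le k}\lambda^{(i)},\qquad F=\frac{\|\mathbf A\|_F}{\theta}.$$
From $k\theta^2<p\|\mathbf A\|_F^2\le k\|\mathbf A\|^2$ we get
$$\sqrt k<F\le\frac{\|\mathbf A\|}{\theta}\sqrt{\frac kp}.\tag{1}$$

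The precision is $\epsilon$ for singular values and $\delta$ for singular vectors. We call $\sigma_i$ *resolved* if $|\sigma_i-\sigma_j|\ge\epsilon$ for all $j\ne i$. The distance from a number to the empty set is infinite. The notation $\widetilde O$ hides factors polylogarithmic in $nm$, in the displayed run-time, and in the inverse failure probability.

### 2.2 Quantum preliminaries

**Data access.** As in [1], *quantum access* means that $\mathbf A$ is held in the QRAM data structure of Kerenidis and Prakash [7]. This gives $\|\mathbf A\|_F$ and prepares, in time $\widetilde O(1)$, the state
$$|\mathbf A\rangle=\frac1{\|\mathbf A\|_F}\sum_{i,j}a_{ij}|i\rangle|j\rangle=\sum_i\sqrt{\lambda^{(i)}}\,|\mathbf u_i\rangle|\mathbf v_i\rangle .$$
An algorithm may also write classical tables to the QRAM, at cost $\widetilde O(1)$ per entry, as the tomography [8] used in [1] does. We write $\mu(\mathbf A)$ for the normalization of the data structure, as in [1, 7]. It satisfies $\|\mathbf A\|\le\mu(\mathbf A)\le\|\mathbf A\|_F$, and it enters the proof only through the next theorem.

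**Subroutines.**

**Theorem 1** (Singular value estimation [7]). *Assume quantum access to $\mathbf A$, and let $\eta\in(0,\mu(\mathbf A)]$ and $\zeta\in(0,1)$. There is a unitary $W$, running in time $\widetilde O(\mu(\mathbf A)/\eta)$, such that for every $i$, measuring the estimate register of $W|\mathbf v_i,0\rangle$ gives a number within $\eta$ of $\sigma_i$ with probability at least $1-\zeta$. The same holds with $\mathbf u_i$ in place of $\mathbf v_i$.*

The logarithmic dependence on $\zeta$ comes from the usual median of repeated phase estimations. The version for $\mathbf u_i$ is the construction of [7] with its two isometries exchanged. We do not assume that the estimate is reproducible or that $W$ preserves its input vector.

**Theorem 2** (Amplitude amplification [9, 10]). *Suppose that a unitary prepares $|\psi\rangle$, and that a projector $\Pi$ can be tested, both in time $\tau$. Given $a,\zeta\in(0,1)$, there is a procedure running in time $O(\tau\log(2/\zeta)/a)$ that either returns $\Pi|\psi\rangle/\|\Pi|\psi\rangle\|$ or reports failure. If $\|\Pi|\psi\rangle\|\ge a$, it reports failure with probability at most $\zeta$.*

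**Data output.** We use the Chernoff bound in its square-root form.

**Theorem 3** (Chernoff bound [11, 12]). *If an event of probability $q$ has relative frequency $f$ in $N$ independent trials, then $\Pr[\,|\sqrt f-\sqrt q|>\xi\,]\le2e^{-N\xi^2}$ for every $\xi>0$.*

This is the relative entropy tail bound $e^{-ND(t\|q)}$, combined with $D(t\|q)\ge(\sqrt t-\sqrt q)^2$.

## 3 Quantum methods

### 3.1 Collecting the singular values

Set
$$H=\lceil\log_2F\rceil\ge1,\qquad \eta=\frac{\epsilon}{4(2H+1)}\le\frac{\epsilon}{12}.$$
Following [1], we apply singular value estimation, with precision $\eta$, to the second register of $|\mathbf A\rangle$:
$$|\psi\rangle=\sum_i\sqrt{\lambda^{(i)}}\,|\mathbf u_i\rangle\otimes W|\mathbf v_i,0\rangle.\tag{2}$$

Each of the top $k$ terms has weight at least $1/F^2$. When $j$ of them remain to be found, the next one should therefore cost $F/\sqrt j$ steps of amplification, for a total of $O(\sqrt kF)$. Algorithm 1 does not know $j$, so it doubles its effort whenever a search fails. It also widens the struck-off intervals at that moment, to dispose of any value that was only partly struck off.

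> **Algorithm 1** Sweep.
>
> **Input:** Quantum access to $\mathbf A$, a threshold $\theta$, and a precision $\epsilon$.
>
> **Output:** A list $L$ of numbers, each with a quantum register.
>
> Start with $L=\emptyset$. In each round $h=1,\dots,H$:
>
> 1. Mark the estimates $s$ with $s>\theta-\eta$ and $\operatorname{dist}(s,L)>2h\eta$.
> 2. Apply Theorem 2 to $|\psi\rangle$ and the marked estimates, with $a=2^{-h}$. If it reports failure, end the round.
> 3. Measure the estimate, add it to $L$, and keep the first register with it. Return to step 1.

For now, assume that the subroutines *do not err*. That is, $W|\mathbf v_i,0\rangle$ contains only estimates within $\eta$ of $\sigma_i$, and step 2 never reports failure when the marked amplitude is at least $a$. The proof of Theorem 6 removes this assumption.

**Lemma 4** (Sweep). *If the subroutines do not err, Algorithm 1 runs in time $\widetilde O(\sqrt kF\mu(\mathbf A)/\epsilon)$, and its output satisfies the following.*

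*(a) $L$ has at most $k+1$ entries, and each of $\sigma_1,\dots,\sigma_k$ is within $\epsilon/4$ of an entry.*

*(b) If $i\le k$ and $\sigma_i$ is resolved, exactly one entry is within $\epsilon/4$ of $\sigma_i$. That entry is within $\eta$ of $\sigma_i$, and its register holds $|\mathbf u_i\rangle$.*

*Proof.* Let $k_h$ count the indices $i\le k$ with $\operatorname{dist}(\sigma_i,L)>(2h+1)\eta$ at the end of round $h$, and let $k_0=k$. All estimates of these $\sigma_i$ are marked in the last search of the round, so the marked amplitude is at least $\sqrt{k_h}/F$. That search failed, hence
$$\sqrt{k_h}<2^{-h}F.\tag{3}$$
By (1), this holds for $h=0$ too. For $h=H$ it gives $k_H=0$, so each of $\sigma_1,\dots,\sigma_k$ is within $(2H+1)\eta=\epsilon/4$ of an entry.

Every entry is within $\eta$ of some $\sigma_j$. Choose one such $j$ and call it the *origin* of the entry. Entries are more than $2\eta$ apart, so their origins are distinct. At most one entry has an origin $j>k$, because such an entry lies in $(\theta-\eta,\theta+\eta]$. This proves (a).

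In (b), an entry within $\epsilon/4$ of $\sigma_i$ is farther than $\eta$ from every other singular value. Its origin is therefore $i$, which makes it unique. Only the $i$-th term of (2) survives its measurement, so its register holds $|\mathbf u_i\rangle$.

For the run-time, consider an entry added in round $h$ with origin $i\le k$. Then $\sigma_i$ is farther than $(2h-1)\eta$ from all earlier entries, so $i$ is counted by $k_{h-1}$. Allowing for one origin above $k$ and for the final failure, round $h$ makes at most $k_{h-1}+2$ searches. With $L$ stored as a search tree, each takes time $\widetilde O(2^h\mu(\mathbf A)/\epsilon)$. By (3) and $2^h\le2F$,
$$2^h(k_{h-1}+2)\le 2^h\sqrt{k_{h-1}}\sqrt k+4F\le6\sqrt kF.$$
There are $H=\widetilde O(1)$ rounds. ∎

### 3.2 Reading a real vector from its copies

Measuring a real state gives the magnitudes of its entries. To find the signs, we let each large entry interfere with the next large entry. A relative sign is learned exactly, so no error accumulates along the chain.

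> **Algorithm 2** Read-out.
>
> **Input:** A precision $\xi$ and $2N$ copies of $|\mathbf x\rangle$, for a unit vector $\mathbf x\in\mathbb R^n$.
>
> **Output:** The non-zero entries of a unit vector $\overline{\mathbf x}$.
>
> 1. Measure $N$ copies, and let $b_j$ be the square root of the relative frequency of $j$.
> 2. Let $S=\{j:b_j>3\xi\}=\{j_1,\dots,j_t\}$. Let $\pi$ be the cycle $(j_1\,j_2\cdots j_t)$, fixing all other indices.
> 3. For each remaining copy, apply $|\pi(j)\rangle\mapsto|j\rangle$ controlled on an ancilla $|+\rangle$. Apply a Hadamard gate to the ancilla and measure both registers.
> 4. Give sign $+$ to $j_1$ and to all indices outside $S$. For $j=j_1,\dots,j_{t-1}$, give $\pi(j)$ the sign of $j$ if outcome $(0,j)$ was more frequent than $(1,j)$, and the opposite sign otherwise.
> 5. Output the numbers $b_j$ with these signs.

**Lemma 5** (Read-out). *With $N=\lceil\xi^{-2}\ln(6n/\zeta)\rceil$, Algorithm 2 runs in time $\widetilde O(N)$ and outputs a unit vector. With probability at least $1-\zeta$, it satisfies $\|\mathbf x-\overline{\mathbf x}\|_\infty\le7\xi$, up to the sign of $\mathbf x$.*

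*Proof.* At most $N$ of the $b_j$ are non-zero, and $\pi$ and $\pi^{-1}$ are computed by binary search in a sorted table of $S$. This gives the run-time. The output is a unit vector because $\sum_jb_j^2=1$.

In step 3, the outcomes $(0,j)$ and $(1,j)$ have amplitudes $(x_j+x_{\pi(j)})/2$ and $(x_j-x_{\pi(j)})/2$. Apply Theorem 3 to the $3n$ outcomes of steps 1 and 3. With probability at least $1-\zeta$, the square root of every frequency is within $\xi$ of the absolute value of its amplitude.

In that event, $|x_j|>2\xi$ for $j\in S$. The identity
$$\frac{|x_j+x_{\pi(j)}|}2-\frac{|x_j-x_{\pi(j)}|}2=\operatorname{sign}(x_jx_{\pi(j)})\min\{|x_j|,|x_{\pi(j)}|\}$$
then shows that every comparison in step 4 is correct. Up to a global sign, the error on each index in $S$ is thus at most $\xi$. Outside $S$ it is at most $b_j+|x_j|\le3\xi+4\xi$. ∎

### 3.3 Extracting the singular values and vectors

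One sweep finds the values, and further sweeps supply the copies.

> **Algorithm 3** Extraction of the top $k$ singular values and left singular vectors.
>
> **Input:** Quantum access to $\mathbf A$, a threshold $\theta$, and precisions $\epsilon,\delta$.
>
> **Output:** Estimates of the singular values, with unit vectors attached.
>
> 1. Run a sweep and call its list $L$. For each $s\in L$, output $\max\{0,s-\epsilon/4\}$.
> 2. Set $\xi=\delta/(7\sqrt n)$, take $N$ from Lemma 5, and run $2N$ more sweeps. Hand each new register to an entry of $L$ within $2\eta$ of its estimate, if there is one.
> 3. For each entry that received $2N$ registers, run Algorithm 2 on them and attach the result.

**Theorem 6** (Top-$k$ singular vectors extraction; cf. [1, Theorem 12]). *Assume quantum access to $\mathbf A\in\mathbb R^{n\times m}$. Let $\delta\in(0,1]$ and $\epsilon\in(0,\mu(\mathbf A)]$, and let $\theta$, $k$, $p$ be as in Section 2.1. Put*
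$$T=\frac{\sqrt k\,\|\mathbf A\|_F}{\theta}\,\frac{\mu(\mathbf A)}{\epsilon}\ \le\ \frac{\|\mathbf A\|}{\theta}\,\frac1{\sqrt p}\,\frac{\mu(\mathbf A)\,k}{\epsilon}.$$
*There are quantum algorithms that achieve the following with probability at least $1-1/\mathrm{poly}(nm)$.*

1. *In time $\widetilde O(T)$, output a list of at most $k+1$ numbers that contains, for every $i\le k$, a number $\overline\sigma_i$ with*
$$|\sigma_i-\overline\sigma_i|\le\epsilon,\qquad|\lambda_i-\overline\sigma_i^2|\le\epsilon\sqrt{\lambda_i},\qquad\Big|\lambda^{(i)}-\frac{\overline\sigma_i^2}{\|\mathbf A\|_F^2}\Big|\le\frac{\epsilon\,\sigma_i}{\|\mathbf A\|_F^2}.$$
2. *In time $\widetilde O(Tn/\delta^2)$, output such a list and attach to $\overline\sigma_i$, for every resolved $\sigma_i>\theta$, a unit vector $\overline{\mathbf u}_i$ with $\|\mathbf u_i-\overline{\mathbf u}_i\|_2\le\delta$.*
3. *In time $\widetilde O(Tm/\delta^2)$, do the same for the right singular vectors $\mathbf v_i$.*

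*Proof.* The bound on $T$ follows from (1). Suppose first that the subroutines do not err.

*Values.* For $i\le k$, Lemma 4(a) gives an entry $s$ with $|s-\sigma_i|\le\epsilon/4$. The output $\overline\sigma_i=\max\{0,s-\epsilon/4\}$ satisfies $0\le\sigma_i-\overline\sigma_i\le\epsilon/2$. Hence
$$0\le\sigma_i^2-\overline\sigma_i^2\le2\sigma_i(\sigma_i-\overline\sigma_i)\le\epsilon\sigma_i.$$
So step 1 alone proves item 1.

*Vectors.* Let $\sigma_i>\theta$ be resolved. By Lemma 4(b), every sweep has one entry within $\eta$ of $\sigma_i$ and no other within $3\eta\le\epsilon/4$. The corresponding entry of $L$ therefore receives exactly $2N$ registers, all holding $|\mathbf u_i\rangle$. Lemma 5 gives $\|\mathbf u_i-\overline{\mathbf u}_i\|_2\le7\xi\sqrt n=\delta$. Since $k\le T$, the time is $\widetilde O(NT+Nk)=\widetilde O(Tn/\delta^2)$. This proves item 2. Exchanging the two registers of $|\mathbf A\rangle$ proves item 3.

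*Failure probability.* Delete the wrong estimates from each $W|\mathbf v_i,0\rangle$ and renormalize it. This moves $|\psi\rangle$ by at most $\sqrt{2\zeta}$. The modified state is thus prepared by a unitary within $\sqrt{2\zeta}$ of the true one in operator norm. With that unitary, every list has at most $k+1$ entries, so the algorithm makes at most $Q=\mathrm{poly}(nm,F,1/\delta,\log(1/\zeta))$ calls to it and its inverse. Each search and each read-out errs with probability at most $\zeta$. Restoring the true unitary changes the success probability by $O(Q\sqrt\zeta)$. A small enough $\zeta=1/\mathrm{poly}(nmF/\delta)$ makes the total failure probability $1/\mathrm{poly}(nm)$, at polylogarithmic cost. ∎

The algorithms need neither $k$ nor $p$ as input. If $\sigma_1,\dots,\sigma_k$ are all resolved, their estimates are the $k$ largest outputs, in order. An extra output can occur only if $\sigma_{k+1}>\theta-2\eta$.

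*Remark (relation to the original statement).* The proof in [1] uses two conventions. First, it takes the estimates that pass the threshold to be those of the top $k$ values (step 4 of its Algorithm 4), so its $p$ is ours. Second, it needs $\epsilon$ to distinguish the singular values, so that measuring an estimate leaves a single pair $|\mathbf u_i\rangle|\mathbf v_i\rangle$ (see also [1, Section 6]). Our word "resolved" expresses this, and Appendix A shows that item 2 is false without it. Gaps of $c\epsilon$, for a constant $c>0$, are handled by rescaling $\epsilon$. Item 1 needs no separation, although close values may share an estimate, here as in [1].

If one adopts the idealization of [1], in which each $\sigma_i$ has one fixed estimate, step 1 of Algorithm 1 can simply mark the estimates $s\ge\theta$ not in $L$. Matching equal estimates across sweeps, the same proof then recovers every top vector whose estimate is not shared.

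The $\ell_\infty$ variant [1, Corollary 13] requires no further tomography theorem.

**Corollary 7** ($\ell_\infty$ extraction). *If the error on the vectors is measured in the $\ell_\infty$ norm, items 2 and 3 of Theorem 6 take time $\widetilde O(T/\delta^2)$.*

*Proof.* Use $\xi=\delta/7$ in Algorithm 3. ∎

## 4 Conclusions

The extraction theorem reduces to a search for all marked items, followed by a read-out of real vectors. Inequality (3) gives both the completeness and the cost of the search, and one identity on absolute values gives the signs. The factors $\|\mathbf A\|/\theta$ and $1/\sqrt p$, which come from two separate amplifications in [1], appear here only through the elementary bound (1). Our contribution is the proof. We claim no speed-up, since a tighter count of the second amplification in [1] also leads to $T$.

## Appendix A Separation cannot be dropped

This appendix is not used in the proof of Theorem 6.

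**Claim 8.** *Item 2 of Theorem 6 is false without the word "resolved", even with the run-time stated in [1].*

*Proof.* Let $m$ be odd, $n=2\lceil\sqrt m\rceil$, and $\mathbf z\in\{\pm1\}^m$. Form a matrix with $n/2$ all-ones rows followed by $n/2$ rows equal to $\mathbf z$, and scale it by $\sqrt{2/(nm)}$ to obtain $\mathbf A$. The magnitudes in the data structure do not depend on $\mathbf z$, so each access can be simulated with $O(1)$ queries to $\mathbf z$.

Let $c=\frac1m\sum_jz_j\ne0$. The two largest eigenvalues of $\mathbf A\mathbf A^T$ are $1\pm|c|$, and the others vanish. The vector $\mathbf u_1$ has entries $1/\sqrt n$ on its first half and $\operatorname{sign}(c)/\sqrt n$ on its second half.

Take $\theta=1$ and $\epsilon=\delta=1/2$. Then $k=1$, $p\ge1/2$, and $\|\mathbf A\|\le\mu(\mathbf A)\le\sqrt2$, so the run-time would be $\widetilde O(\sqrt m)$. The two candidates for $\mathbf u_1$ are orthogonal, so $\overline{\mathbf u}_1$ determines $\operatorname{sign}(c)$. But computing the majority of $m$ bits with bounded error requires $\Omega(m)$ quantum queries [13]. ∎

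## Appendix B Related works

**Singular vector extraction.** Sampling an eigenvalue in order to obtain its eigenvector is the basis of quantum principal component analysis [14]. The state (2), and the plan of measuring an estimate before running tomography, come from [1]. We know of no other proof of that paper's theorem. Chen, Gilyén, and de Wolf [15] solve the related problem of learning a leading eigenspace. Their cost is linear in the inverse precision, which is better than ours. Their analysis is considerably longer, and uses a noisy power method with unbiased tomography.

**Finding all marked items.** Striking off the solutions already found is a standard technique. See Furrow [4], and Dürr, Heiligman, Høyer, and Mhalla [16] for the $k$ smallest values. The closest work to our sweep is that of Gao, Ji, and Wang [17], who allow approximate values. They strike off indices, and their application to eigenvalues assumes a known eigenbasis. Here the basis is the unknown, so Algorithm 1 strikes off intervals of estimates.

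**Tomography.** Kerenidis and Prakash [8] learn the magnitudes of a real vector and then its signs, using a controlled preparation unitary. Measuring an estimate supplies only copies of the vector, which is why we work with copies. Goyeneche et al. [6] chain relative phases between neighbouring coordinates. Van Apeldoorn, Cornelissen, Gilyén, and Nannicini [5, Section 4.3] prove an $\ell_\infty$ bound for copies of complex states, by locating the large coordinates and comparing them at logarithmically many strides. Lemma 5 is the real case of their result, for which one stride is enough.
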